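\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Newton-Step-Based Hard Thresholding with Variable Parameters
Attains the Sharp RIP Bound of $\ell_1$-Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-step-based iterative hard thresholding (NSIHT) alternates a regularized
Newton step with hard thresholding. Meng and Zhao proved that it recovers all
$k$-sparse signals if $\delta_{3k}<1/\sqrt3\approx0.577$ and the regularization
parameter is large. The best later bound known to us for an iteration of this
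type is $\delta_{3k}<(\sqrt5-1)/2\approx0.618$. We show that the same iteration
succeeds under $\delta_{3k}<\sqrt{2/3}\approx0.816$ once its sparsity level and
stepsize may change from step to step. More generally, it succeeds under
$\delta_{tk}<\sqrt{(t-1)/t}$ for any integer $t\ge2$, which is the sharp
condition for $\ell_1$-minimization. Convergence is linear and stable under
noise, and every positive regularization parameter is allowed if the matrix is
sufficiently well conditioned. Suitable parameters are found by comparing
residuals. This multiplies the work by a factor that is large but independent of
the dimensions and of $k$. For $t\ge3$ we also prove that the bound cannot be
improved by any rule that takes its parameters from the same ranges.
\end{abstract}

\section{Introduction}

Compressed sensing aims to reconstruct a sparse signal from far fewer linear
measurements than its length \cite{CT05,D06,FR13}. Given a matrix
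$A\in\R^{m\times n}$ with $m<n$ and measurements $y$, one usually considers the
problem
\begin{equation}\label{model}
\min_x\{\|y-Ax\|_2^2:\ \|x\|_0\le k\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Methods for this problem are
commonly compared by how large the restricted isometry constant $\delta_{tk}$ of
$A$ may be while the recovery of all $k$-sparse signals is still guaranteed.

For $\ell_1$-minimization the answer is known. Cai and Zhang \cite{CZ14} proved
that, for $t\ge4/3$, the condition $\delta_{tk}<\sqrt{(t-1)/t}$ is sufficient and
that no larger constant works for all $k$. The guarantees for hard thresholding
are much weaker. Iterative hard thresholding (IHT) \cite{BD09} was shown to
succeed under $\delta_{3k}<1/\sqrt3$ by Foucart \cite{F11}. Zhao and Luo
\cite{ZL23} raised the bound to $(\sqrt5-1)/2$, using a tight estimate for the
thresholding operator that also follows from Shen and Li \cite{SL18}, and they
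conjectured that this value is optimal for IHT. At order $2k$, Xie \cite{X23}
obtained the bound $0.3568$ for IHT, and Jain, Tewari and Dhillon \cite{JTD11}
obtained $0.499$ for partial hard thresholding methods.

This paper concerns the iteration
\begin{equation}\label{iter}
x^{p+1}=\HT_{s_p}\!\left(x^p+\lambda_p(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)\right),
\end{equation}
in which $\HT_s$ keeps the $s$ entries of largest magnitude. With $s_p=k$ and
$\lambda_p=\lambda$, this is the NSIHT algorithm of Meng and Zhao \cite{MZ20}.
Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A$. Their main
theorem \cite[Theorem III.4]{MZ20} guarantees recovery when
\begin{equation}\label{MZ}
\delta_{3k}<\frac1{\sqrt3},\qquad
\epsilon>\max\left\{\sigma_1^2,\
\left(\frac{\sigma_1^2-\sigma_m^2}{1/\sqrt3-\delta_{3k}}-1\right)\sigma_1^2\right\},
\end{equation}
and $\lambda$ lies in a certain interval with right endpoint
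$\sigma_m^2+\epsilon$. Bapat and Chakraborty \cite{BC25} later analyzed a family
of hard thresholding methods built from power series in $AA^T$ and obtained wider
parameter ranges for several known algorithms. We know of no published guarantee
for IHT or NSIHT beyond $\delta_{3k}<(\sqrt5-1)/2$.

We show that the gap between hard thresholding and $\ell_1$-minimization closes
when $s_p$ and $\lambda_p$ are allowed to vary. Our results are the following.
\begin{itemize}
\item[(a)] If $\delta_{tk}<\sqrt{(t-1)/t}$ for an integer $t\ge2$, then
(\ref{iter}) converges linearly to the signal for suitable $s_p\le tk$ and
$\lambda_p$ in an explicit interval $[0,\lambda_*]$. In particular,
$\delta_{3k}<\sqrt{2/3}$ suffices, and so does $\delta_{2k}<1/\sqrt2$. For $t=3$
the accompanying condition on $\epsilon$ is weaker than (\ref{MZ}).
\item[(b)] Such parameters can be found without knowledge of the signal, by
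comparing residuals over a list of schedules whose length does not depend on $m$,
$n$ or $k$. The resulting method is stable under noise.
\item[(c)] For all $t\ge3$ and $k\ge1$ there is a matrix with
$\delta_{tk}=\sqrt{(t-1)/t}$ on which (\ref{iter}) fails for every $\epsilon>0$
and every choice of $s_p\le tk$ and $\lambda_p\in[0,\lambda_*]$.
\end{itemize}
The variation of the parameters is essential to our proof, and we do not claim
the new bound for a fixed pair $(k,\lambda)$. Also, the list in (b) is very long.
It shows that the bound is reached at a dimension-free multiple of the cost of
NSIHT, and it is not proposed as a practical tuning rule.

Several ingredients have precedents. Variable stepsizes appear in normalized IHT
\cite{BD10}, growing sparsity levels in graded hard thresholding pursuit
\cite{BFH16}, and levels above $k$ in \cite{JTK14,SL18}. The idea of following
several paths and keeping the one with the smallest residual is that of multipath
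matching pursuit \cite{KWS14}. The new part is the pair of Lemmas \ref{cut} and
\ref{step}. The first bounds the loss caused by a well-chosen threshold, and the
second bounds the gain from a well-chosen step. Both depend on the number of
wrong indices in the iterate, and at the critical constant the loss and the gain
cancel exactly, whatever that number is.

Section II describes the algorithms. Section III proves recovery from exact
measurements, and Section IV treats noise. Section V shows that the bound is
tight.

\section{Newton-Step-Based Hard Thresholding with Variable Parameters}

For $\Omega\subseteq\{1,\dots,n\}$, we write $\overline\Omega$ for its complement
and $v_\Omega$ for the vector that agrees with $v$ on $\Omega$ and vanishes
elsewhere. The support of $v$ is $\supp(v)$, the all-ones vector is $\one$, and
$h_+=\max\{h,0\}$. Ties in $\HT_s$ are resolved in favor of smaller indices, and
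$\HT_0=0$. The tie-breaking rule is used only in Section V.

\begin{Def}\cite{CT05}
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such
that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ whenever
$\|v\|_0\le s$. If $\delta_s<1$, then $A$ has the restricted isometry property
(RIP) of order $s$.
\end{Def}

Throughout, $t\ge2$ is an integer with $tk\le n$, and
\[
d=t-1,\qquad \delta_*=\sqrt{d/t}.
\]
Let $\delta<1$ be an upper bound for $\delta_{tk}$, and let $\epsilon>0$. The
Newton direction and its linear part are
\[
g(z)=(A^TA+\epsilon I)^{-1}A^T(y-Az),\qquad M=(A^TA+\epsilon I)^{-1}A^TA .
\]
Define
\[
a=\frac{1-\delta}{\sigma_1^2+\epsilon},\qquad
b=\frac{1+\delta}{\sigma_m^2+\epsilon},\qquad
\lambda_*=\frac2{a+b},\qquad
\widehat\delta=\frac{b-a}{b+a}.
\]
Since $2/(\sigma_1^2+\epsilon)\le a+b\le2/(\sigma_m^2+\epsilon)$ and $a>0$, we have
\begin{equation}\label{lam}
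\sigma_m^2+\epsilon\le\lambda_*\le
\min\left\{\sigma_1^2+\epsilon,\ \frac{2(\sigma_m^2+\epsilon)}{1+\delta}\right\}.
\end{equation}
Thus $[0,\lambda_*]$ contains all stepsizes admitted by the main theorem of
\cite{MZ20}. Our hypothesis is
\begin{equation}\label{hyp}
\delta_{tk}\le\delta<\delta_*,\qquad
\epsilon>\max\left\{0,\
\frac{1-\delta\delta_*}{\delta_*-\delta}\cdot\frac{\sigma_1^2-\sigma_m^2}{2}
-\frac{\sigma_1^2+\sigma_m^2}{2}\right\}.
\end{equation}
With $\chi=(\sigma_1^2-\sigma_m^2)/(\sigma_1^2+\sigma_m^2+2\epsilon)$, one has
$\widehat\delta=(\delta+\chi)/(1+\delta\chi)$. Condition (\ref{hyp}) gives
$\chi<(\delta_*-\delta)/(1-\delta\delta_*)$, which is equivalent to
$\widehat\delta<\delta_*$. Consequently the number
\[
q=\max\left\{\frac12,\ \widehat\delta\sqrt{\frac{d}{1-\widehat\delta^{\,2}}}\right\}
\]
satisfies
\begin{equation}\label{q}
\frac12\le q<d,\qquad \widehat\delta^{\,2}\le\frac{q^2}{q^2+d}.
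\end{equation}
The margin in (\ref{hyp}) is measured by $\Delta=d-q>0$. We use the stepsizes
\begin{equation}\label{steps}
\lambda(r)=\frac{r(q^2+d)}{d(q^2+r)}\,\lambda_*\in(0,\lambda_*],\qquad 0<r\le d.
\end{equation}
To obtain finite lists of parameters, set
\[
K=\left\lceil\frac{81t^4}{\Delta^2}\right\rceil,\qquad
L=\left\lceil\frac{6dt}{\Delta}\ln(12\sqrt t)\right\rceil,
\]
\[
\Sigma=\{\lfloor jk/K\rfloor:\ j=0,\dots,tK\},\qquad
\Lambda=\{\lambda(j/K):\ j=1,\dots,dK\}.
\]

\begin{algorithm}[H]
\caption{[Multipath NSIHT (MNSIHT)]}
\begin{itemize}
\item Input: $A$, $y$, $k$, $t$, $\delta$, $\epsilon$ and any $x^0\in\R^n$.
\item Iteration: for each schedule
$((s_1,\lambda_1),\dots,(s_L,\lambda_L))\in(\Sigma\times\Lambda)^L$, put
$u^0=x^p$ and compute
\[
z^l=\HT_{s_l}(u^{l-1}),\qquad u^l=z^l+\lambda_l\,g(z^l),\qquad l=1,\dots,L.
\]
The candidate of the schedule is $\HT_k(u^L)$. Let $x^{p+1}$ be a candidate $w$
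with the smallest residual $\|y-Aw\|_2$.
\item Output: the last iterate, which is $k$-sparse.
\end{itemize}
\end{algorithm}

The selected path from $x^p$ to $x^{p+1}$ consists of $L+1$ steps of the form
(\ref{iter}), the first of which has stepsize zero. The number of schedules is at
most $((tK+1)dK)^L$, which depends only on $t$ and $\Delta$. For fixed $t$ it is
$\exp(O(\Delta^{-1}\ln\Delta^{-1}))$ as $\Delta\to0$. As in \cite{F11,MZ20}, one
may add a least-squares (pursuit) step.

\begin{algorithm}[H]
\caption{[Multipath Newton-Step-Based Hard Thresholding Pursuit (MNSHTP)]}
\begin{itemize}
\item Input: as for MNSIHT.
\item Iteration: obtain $\overline x^p$ from $x^p$ by one iteration of MNSIHT, and set
\[
x^{p+1}=\arg\min_z\{\|y-Az\|_2:\ \supp(z)\subseteq\supp(\overline x^p)\}.
\]
\item Output: the last iterate, which is $k$-sparse.
\end{itemize}
\end{algorithm}

\section{Guaranteed success in noiseless settings}

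In this section (\ref{hyp}) holds, $x$ is a $k$-sparse vector, and $S$ is a set
of exactly $k$ indices containing $\supp(x)$. We prepare the main theorem with
five lemmas. The first is known.

\begin{Lem}[{\cite[Lemma 2.2]{ZL23}, see also \cite{SL18}}]\label{golden}
For $u\in\R^n$ and $T=\supp(\HT_k(u))$,
\[
\|\HT_k(u)-x\|_2\le\frac{\sqrt5+1}2\,\|(u-x)_{S\cup T}\|_2 .
\]
\end{Lem}

The second is an elementary transfer of the RIP from $A$ to $M$. It replaces the
series expansion of \cite{MZ20}, which requires $\epsilon>\sigma_1^2$.

\begin{Lem}\label{newton}
If $\supp(v)\subseteq\Omega$ and $|\Omega|\le tk$, then
$\|[(I-\lambda_*M)v]_\Omega\|_2\le\widehat\delta\,\|v\|_2$.
\end{Lem}

\emph{Proof.}
From $A^T(AA^T+\epsilon I)=(A^TA+\epsilon I)A^T$ we get
\begin{equation}\label{push}
(A^TA+\epsilon I)^{-1}A^T=A^T(AA^T+\epsilon I)^{-1}.
\end{equation}
Hence $M=A^T(AA^T+\epsilon I)^{-1}A$ is symmetric, and every $w$ supported on
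$\Omega$ satisfies
\[
a\|w\|_2^2\le\frac{\|Aw\|_2^2}{\sigma_1^2+\epsilon}\le w^TMw
\le\frac{\|Aw\|_2^2}{\sigma_m^2+\epsilon}\le b\|w\|_2^2 .
\]
The principal submatrix of $I-\lambda_*M$ on $\Omega$ therefore has its
eigenvalues in $[1-\lambda_*b,\,1-\lambda_*a]=[-\widehat\delta,\widehat\delta]$.
\hfill$\Box$

We measure the error before thresholding, in the norm defined by
\begin{equation}\label{norm}
\|v\|_*^2=\|v_S\|_2^2+\max\Big\{\sum_{i\notin S}\pi_iv_i^2:\
0\le\pi_i\le1,\ \sum_{i\notin S}\pi_i\le qk\Big\}.
\end{equation}
For integer $qk$ the second term is the sum of the $qk$ largest squares outside
$S$, which is the squared dual of the support norm of \cite{AFS12}. As a maximum
of seminorms, $\|\cdot\|_*$ obeys the triangle inequality, and clearly
$\|v\|_*\le\|v\|_2$. Let $\eta$ be the $(\lfloor qk\rfloor+1)$-th largest of the
numbers $|v_i|$, $i\notin S$. It exists because $n-k\ge dk>qk$. Assigning the
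weights $\pi_i$ to the largest entries first gives
\begin{equation}\label{level}
\|v\|_*^2=\|v_S\|_2^2+qk\eta^2+\sum_{i\notin S}(v_i^2-\eta^2)_+ .
\end{equation}
Since $q\ge1/2$, the weights $\pi_i=1/2$ on any $k$ or fewer indices are feasible
in (\ref{norm}). Together with Lemma \ref{golden}, this shows that
\begin{equation}\label{final}
\|\HT_k(u)-x\|_2\le\frac{\sqrt5+1}{2}\sqrt2\,\|u-x\|_*\le3\|u-x\|_*
\qquad\text{for all }u\in\R^n.
\end{equation}

The next lemma is the core of the paper. It provides a threshold for which the
growth of the error is smaller the more wrong indices are retained.

\begin{Lem}\label{cut}
Let $u\in\R^n$ and $N=\|u-x\|_*^2$. There is a number $\theta\ge0$ with
$\theta^2\le(q+2)N/(qk)$ such that $T=\{i:|u_i|>\theta\}$ and
$f=|T\setminus S|/k$ satisfy
\[
f\le q,\qquad \|u_T-x\|_2^2\le\frac{q^2+q-f}{q^2}\,N .
\]
\end{Lem}

\emph{Proof.}
Put $v=u-x$ and let $\eta$ be as in (\ref{level}). Outside $S$ we have $u_i=v_i$,
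and at most $qk$ of these entries exceed $\eta$ in magnitude. Thus $f\le q$
whenever $\theta\ge\eta$. If $\eta=0$, we take $\theta=0$. Then $u_T=u$, and
$\|u-x\|_2^2=N$ by (\ref{level}), which proves the claim.

Let $\eta>0$. After rescaling $u$ and $x$ we may assume that $N=q^2k$, and then
(\ref{level}) gives $\eta^2\le q$. It suffices to construct a random threshold
$\theta$ with $\eta\le\theta\le\sqrt{q(q+2)}$ and
\begin{equation}\label{goal}
\mathbb E\big[\|u_T-x\|_2^2+|T\setminus S|\big]\le(q^2+q)k,
\end{equation}
because some value of $\theta$ then gives $\|u_T-x\|_2^2\le(q^2+q-f)k$.

\emph{Step 1: constants.}
We choose $c>0$ and $B>0$ such that, with $\Gamma=q(B-cq)$,
\begin{align}
&B\le1+(1+c)\eta^2,\label{c1}\\
&(1+c)\eta^2=c\,\Gamma,\label{c2}\\
&\omega(B-\omega)\le c\,\Gamma\quad\text{for all }\omega\in[0,1],\label{c3}\\
&B/c\le q(q+2).\label{c4}
\end{align}
If $\eta^2\ge q/(q+1)$, let $c=1/q$ and $B=1+(1+c)\eta^2$. Then $c\Gamma=B-1$, so
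(\ref{c1}) and (\ref{c2}) hold. Since $B\ge2$, the function $\omega(B-\omega)$
increases on $[0,1]$, which gives (\ref{c3}). Finally,
$B/c=q+(q+1)\eta^2\le q(q+2)$.

If $\eta^2<q/(q+1)$, there is by continuity a $c\in(0,1/q)$ with
$c^2q^2/(1+c)=\eta^2$. Let $B=2cq$. Then $c\Gamma=c^2q^2$, which is (\ref{c2}).
Conditions (\ref{c1}) and (\ref{c3}) reduce to $(1-cq)^2\ge0$ and
$(\omega-cq)^2\ge0$, and (\ref{c4}) holds because $B/c=2q$.

\emph{Step 2: the random threshold.}
Define
\[
\omega(h)=\begin{cases}1,&0\le h\le\eta,\\[1mm]
\dfrac{(B-ch^2)_+}{1+h^2},&h>\eta.\end{cases}
\]
By (\ref{c1}), this function takes values in $[0,1]$. It is nonincreasing and
left-continuous, and it vanishes for $h^2>\max\{\eta^2,B/c\}$. Hence there is a
random variable $\theta$ with $\mathbb P(\theta\ge h)=\omega(h)$. By (\ref{c4})
and $\eta^2\le q$, it takes its values in $[\eta,\sqrt{q(q+2)}]$. An index $i$
lies outside $T$ with probability $\omega(|u_i|)$.

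\emph{Step 3: indices outside $S$.}
Let $i\notin S$ and $h=|u_i|$. If $h\le\eta$, the index contributes nothing to the
left side of (\ref{goal}). If $h>\eta$, it contributes
\[
(1-\omega(h))(1+h^2)\le1-B+(1+c)h^2
=(1+c)(h^2-\eta^2)+\big[1+(1+c)\eta^2-B\big].
\]
The bracket is nonnegative by (\ref{c1}), and there are at most $qk$ such indices.
By (\ref{level}), their total contribution is at most
\begin{equation}\label{out}
(1+c)\big(N-\|v_S\|_2^2\big)+qk(1-B).
\end{equation}

\emph{Step 4: indices in $S$.}
Let $i\in S$, $h=|u_i|$ and $\omega=\omega(h)$. The index contributes
\[
(1-\omega)v_i^2+\omega(u_i-v_i)^2=v_i^2+\omega h^2-2\omega u_iv_i
\le(1+c)v_i^2+\frac{\omega(c+\omega)h^2}{c},
\]
where we used $2\omega h|v_i|\le cv_i^2+\omega^2h^2/c$. We claim that the last
fraction is at most $\Gamma$. For $h\le\eta$ this follows from (\ref{c2}), and for
$\omega=0$ it is trivial. In the remaining case $\omega(1+h^2)=B-ch^2$, that is,
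$(c+\omega)h^2=B-\omega$, and the claim is (\ref{c3}). The indices in $S$ thus
contribute at most
\begin{equation}\label{in}
(1+c)\|v_S\|_2^2+k\Gamma .
\end{equation}
The sum of (\ref{out}) and (\ref{in}) is
$(1+c)q^2k+qk(1-B)+qk(B-cq)=(q^2+q)k$, which proves (\ref{goal}).
\hfill$\Box$

When an iterate has few wrong indices, the RIP of order $tk$ controls many further
entries of the Newton direction, and a longer step is possible.

\begin{Lem}\label{step}
Let $0<r\le d$, and let $z$ satisfy $|\supp(z)\setminus S|\le(d-r)k$. Then
\[
\|(I-\lambda(r)M)(z-x)\|_*^2\le\frac{q^2}{q^2+r}\,\|z-x\|_2^2 .
\]
\end{Lem}

\emph{Proof.}
Put $w=z-x$, $v=(I-\lambda_*M)w$ and $W=S\cup\supp(z)$. The integer $tk-|W|$ is at
least $rk$, so $|W|+\lceil rk\rceil\le tk$. Let $J$ consist of $\lceil rk\rceil$
indices outside $W$ at which $|v_i|$ is largest. Set
\[
\alpha=\frac rd,\qquad\kappa=1+\frac d{q^2},\qquad
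c=\frac{q^2}{q^2+r}=\frac1{1-\alpha+\alpha\kappa}.
\]
Lemma \ref{newton} and (\ref{q}) give
\begin{equation}\label{vbound}
\kappa\big(\|v_W\|_2^2+\|v_J\|_2^2\big)\le\|w\|_2^2 .
\end{equation}
By (\ref{steps}), $\lambda(r)=c\alpha\kappa\lambda_*$. Since
$1-c\alpha\kappa=c(1-\alpha)$, it follows that
\[
(I-\lambda(r)M)w=c\big[(1-\alpha)w+\alpha\kappa v\big].
\]
Let $\pi$ be feasible in (\ref{norm}), and let $\nu=\min_{i\in J}v_i^2$. Using
$\sum_i\pi_i\le dk$, $rk\le|J|\le dk$ and $\nu\le\|v_J\|_2^2/|J|$, we obtain
\[
\sum_{i\notin W}\pi_iv_i^2\le dk\nu+\sum_{i\in J}(v_i^2-\nu)
\le\frac{dk}{|J|}\|v_J\|_2^2\le\frac1\alpha\|v_J\|_2^2 .
\]
We bound the weights on $W$ by one and recall that $w$ vanishes outside $W$. The
convexity of $\|\cdot\|_2^2$ and (\ref{vbound}) then yield
\begin{align*}
\|(I-\lambda(r)M)w\|_*^2
&\le c^2\big[\|(1-\alpha)w+\alpha\kappa v_W\|_2^2+\alpha\kappa^2\|v_J\|_2^2\big]\\
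&\le c^2\big[(1-\alpha)\|w\|_2^2+\alpha\kappa^2(\|v_W\|_2^2+\|v_J\|_2^2)\big]\\
&\le c^2(1-\alpha+\alpha\kappa)\|w\|_2^2=c\|w\|_2^2 ,
\end{align*}
which is the assertion.
\hfill$\Box$

For $r=d-f$, the factors in Lemmas \ref{cut} and \ref{step} multiply to
\begin{equation}\label{product}
\frac{q^2+q-f}{q^2+d-f}\le\frac{q^2+q}{q^2+d}<1 .
\end{equation}
The contraction survives when the parameters are rounded to the lists $\Sigma$ and
$\Lambda$.

\begin{Lem}\label{grid}
Let $\gamma=\sqrt{1-\Delta/(3dt)}$. For every $u\in\R^n$ there are $s\in\Sigma$ and
$\lambda\in\Lambda$ such that
\[
\|(I-\lambda M)(\HT_s(u)-x)\|_*\le\gamma\|u-x\|_* .
\]
\end{Lem}

\emph{Proof.}
Take $N,\theta,T,f$ from Lemma \ref{cut}, and put $X=q^2+q-f$. As $q<t-1$, both $X$
and $q(q+2)$ are at most $t^2$. The choice of $K$ ensures that
$3t^2/\sqrt K\le\Delta/3$ and $2/K\le\Delta/3$.

We have $|T|\le(1+q)k\le tk$. Let $j=\lceil K|T|/k\rceil$ and
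$s=\lfloor jk/K\rfloor\in\Sigma$, so that $|T|\le s\le|T|+k/K$. The vector
$z=\HT_s(u)$ arises from $u_T$ by adding at most $k/K$ entries of magnitude at most
$\theta$. Therefore
\[
\|z-x\|_2\le\|u_T-x\|_2+\theta\sqrt{\frac kK}
\le\frac{\sqrt N}q\left(\sqrt X+\frac t{\sqrt K}\right),
\]
and hence
\[
\|z-x\|_2^2\le\frac N{q^2}\left(X+\frac{3t^2}{\sqrt K}\right)
\le\frac N{q^2}\left(X+\frac\Delta3\right).
\]
Let $r$ be the largest multiple of $1/K$ that does not exceed $d-f-1/K$. Then
$r\ge d-f-\Delta/3>0$, so $\lambda(r)\in\Lambda$ and $q^2+r\ge X+2\Delta/3$.
Moreover, $|\supp(z)\setminus S|\le(f+1/K)k\le(d-r)k$. Lemma \ref{step} now gives
\[
\|(I-\lambda(r)M)(z-x)\|_*^2\le\frac{X+\Delta/3}{X+2\Delta/3}\,N
\le\left(1-\frac\Delta{3dt}\right)N,
\]
where the last inequality uses $X+2\Delta/3\le q^2+d\le dt$.
\hfill$\Box$

We can now prove the main theorem.

\begin{Thm}\label{main}
Let $t\ge2$ be an integer, let $\delta_{tk}\le\delta<\sqrt{(t-1)/t}$, and let
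$\epsilon$ satisfy (\ref{hyp}). Let $x$ be $k$-sparse, let $y=Ax$, and let
$x^0\in\R^n$ be arbitrary.
\begin{itemize}
\item[(i)] There are sparsity levels $s_p\in\{0,\dots,tk\}$ and stepsizes
$\lambda_p\in[0,\lambda_*]$ for which the iteration (\ref{iter}) satisfies
\[
\|x^{p+1}-x\|_2\le\sqrt3\left(\frac{q^2+q}{q^2+d}\right)^{p/2}\|x^0-x\|_2,
\qquad p\ge0 .
\]
\item[(ii)] The iterates of MNSIHT satisfy $\|x^p-x\|_2\le2^{-p}\|x^0-x\|_2$ for
all $p\ge0$.
\end{itemize}
\end{Thm}

\emph{Proof.}
Since $y=Ax$, we have $z+\lambda g(z)-x=(I-\lambda M)(z-x)$ for all $z$ and $\lambda$.

(i) Write $u^p=x^p+\lambda_pg(x^p)$ and take $\lambda_0=0$, so that
$\|u^0-x\|_*\le\|x^0-x\|_2$. Given $u^p$, take $T$ and $f$ from Lemma \ref{cut}, and
set $s_p=|T|\le tk$ and $\lambda_{p+1}=\lambda(d-f)$. Then $x^{p+1}=(u^p)_T$, and
\[
\|x^{p+1}-x\|_2^2\le(1+1/q)\|u^p-x\|_*^2\le3\|u^p-x\|_*^2 .
\]
By Lemmas \ref{cut} and \ref{step} and by (\ref{product}),
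\[
\|u^{p+1}-x\|_*^2\le\frac{q^2+q}{q^2+d}\,\|u^p-x\|_*^2 .
\]
The assertion follows by induction.

(ii) Apply Lemma \ref{grid} $L$ times, starting from $u^0=x^p$. This produces a
schedule in $(\Sigma\times\Lambda)^L$ with $\|u^L-x\|_*\le\gamma^L\|x^p-x\|_2$. By
(\ref{final}), its candidate $w$ satisfies $\|w-x\|_2\le3\gamma^L\|x^p-x\|_2$. The
inequality $1-\delta^2>1/t$ and the definition of $L$ give
\begin{equation}\label{const}
\sqrt{\frac{1+\delta}{1-\delta}}\le2\sqrt t,\qquad
\frac1{\sqrt{1-\delta}}\le\sqrt{2t},\qquad
\gamma^L\le\exp\left(-\frac{L\Delta}{6dt}\right)\le\frac1{12\sqrt t}.
\end{equation}
The selection rule ensures that $\|A(x^{p+1}-x)\|_2\le\|A(w-x)\|_2$. Both
differences are $2k$-sparse and $\delta_{2k}\le\delta$, so
\[
\|x^{p+1}-x\|_2\le2\sqrt t\,\|w-x\|_2\le6\sqrt t\,\gamma^L\|x^p-x\|_2
\le\tfrac12\|x^p-x\|_2 .
\]
This proves (ii).
\hfill$\Box$

\begin{Cor}\label{cor}
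Suppose that $\delta_{3k}<\sqrt{2/3}$ or $\delta_{2k}<1/\sqrt2$, and take $t=3$ or
$t=2$, respectively, and $\delta=\delta_{tk}$. Then MNSIHT recovers every $k$-sparse
signal for all sufficiently large $\epsilon$. It does so for every $\epsilon>0$ if
\[
\frac{\sigma_1^2-\sigma_m^2}{\sigma_1^2+\sigma_m^2}
\le\frac{\delta_*-\delta}{1-\delta\delta_*}.
\]
\end{Cor}

\begin{rem}
Every pair $(A,\epsilon)$ that satisfies (\ref{MZ}) also satisfies (\ref{hyp}) with
$t=3$ and $\delta=\delta_{3k}$. Indeed, for $\lambda=\sigma_m^2+\epsilon$ we have
$\lambda b-1=\delta<1/\sqrt3$. Since $1-\delta\le\sigma_1^2$, condition (\ref{MZ})
also gives
\[
1-\lambda a=\delta+(1-\delta)\frac{\sigma_1^2-\sigma_m^2}{\sigma_1^2+\epsilon}
\le\delta+\frac{\sigma_1^2(\sigma_1^2-\sigma_m^2)}{\sigma_1^2+\epsilon}
<\frac1{\sqrt3}.
\]
Hence $\widehat\delta=\min_\lambda\max\{1-\lambda a,\lambda b-1\}<1/\sqrt3$, whereas
(\ref{hyp}) asks only for $\widehat\delta<\sqrt{2/3}$.
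\end{rem}

\section{Analysis of MNSIHT and MNSHTP in noisy settings}

Now let $x\in\R^n$ be arbitrary and $y=Ax+e$. Let $S$ index $k$ entries of $x$ of
largest magnitude. Then $y=Ax_S+e'$ with $e'=Ax_{\overline S}+e$, and the lemmas of
Section III apply to $x_S$. By (\ref{push}),
\begin{equation}\label{split}
z+\lambda g(z)-x_S=(I-\lambda M)(z-x_S)+\lambda\xi,\qquad
\xi=A^T(AA^T+\epsilon I)^{-1}e'.
\end{equation}
Let $\Omega$ be the union of $S$ and $dk$ indices outside $S$ at which $|\xi_i|$ is
largest. Then $\|\xi\|_*\le\|\xi_\Omega\|_2$, and the columns of $A$ indexed by
$\Omega$ form a matrix of norm at most $\sqrt{1+\delta}$. For
$0\le\lambda\le\lambda_*$, we deduce from (\ref{lam}) that
\begin{equation}\label{noise}
\|\lambda\xi\|_*\le\frac{\lambda_*\sqrt{1+\delta}}{\sigma_m^2+\epsilon}\|e'\|_2
\le2\|e'\|_2 .
\end{equation}

\begin{Thm}\label{noisy}
Let $t\ge2$ be an integer and assume (\ref{hyp}). For all $x,x^0\in\R^n$ and
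$y=Ax+e$, the iterates of MNSIHT and those of MNSHTP satisfy
\[
\|x^p-x_S\|_2\le2^{-p}\|x^0-x_S\|_2+\tau\|Ax_{\overline S}+e\|_2,\qquad
\tau=\frac{180\,t^{5/2}}{\Delta}.
\]
If $x$ is $k$-sparse and $e=0$, then MNSHTP reaches $x$ after finitely many
iterations.
\end{Thm}

\emph{Proof.}
Starting from $u^0=x^p$, choose each pair $(s_l,\lambda_l)$ by applying Lemma
\ref{grid} to $u^{l-1}$ and $x_S$. By (\ref{split}) and (\ref{noise}),
\[
\|u^l-x_S\|_*\le\gamma\|u^{l-1}-x_S\|_*+2\|e'\|_2,\qquad l=1,\dots,L.
\]
In view of (\ref{final}), the candidate $w$ of this schedule satisfies
\[
\|w-x_S\|_2\le3\gamma^L\|x^p-x_S\|_2+\frac6{1-\gamma}\|e'\|_2 .
\]
In both algorithms $x^{p+1}$ is $k$-sparse and $\|y-Ax^{p+1}\|_2\le\|y-Aw\|_2$.
Therefore
\[
\sqrt{1-\delta}\,\|x^{p+1}-x_S\|_2\le\|y-Aw\|_2+\|e'\|_2
\le\sqrt{1+\delta}\,\|w-x_S\|_2+2\|e'\|_2 .
\]
Using (\ref{const}), we arrive at
\[
\|x^{p+1}-x_S\|_2\le\frac12\|x^p-x_S\|_2
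+\left(\frac{12\sqrt t}{1-\gamma}+2\sqrt{2t}\right)\|e'\|_2 .
\]
Since $1-\gamma\ge\Delta/(6dt)$, the last coefficient is at most
$15\sqrt t/(1-\gamma)\le\tau/2$. The error bound follows by induction.

Finally, let $x$ be $k$-sparse and $e=0$. Then $x^p\to x$, so
$\supp(x)\subseteq\supp(x^p)$ for all large $p$. For such $p$, the vector $x$ is
feasible in the pursuit step that produced $x^p$. Hence $Ax^p=Ax$, and
$\delta_{2k}<1$ forces $x^p=x$.
\hfill$\Box$

The constant $\tau$ depends only on $t$ and the margin $\Delta$, while the
corresponding constant in \cite[Theorem IV.1]{MZ20} carries a factor $\sigma_1$.

\section{Tightness of the RIP bound}

We now show that no better rule for choosing the parameters from the same ranges
can raise the bound. The example uses two blocks of interchangeable coordinates,
as do the counterexamples for $\ell_1$-minimization in \cite{DG09,CZ14}. Here the
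block of wrong indices must be large enough that a $tk$-sparse iterate always
leaves $tk$ of them unused.

\begin{Thm}\label{tight}
For all integers $t\ge3$ and $k\ge1$ there are a matrix $A$ with $m<n$ and
$\delta_{tk}=\sqrt{(t-1)/t}$, and a $k$-sparse vector $x\ne0$, with the following
property. Let $y=Ax$, $x^0=0$ and $\delta=\delta_{tk}$. In each step of
(\ref{iter}), choose any $\epsilon>0$, any $s_p\le tk$ and any
$\lambda_p\in[0,\lambda_*]$, where $\lambda_*$ corresponds to that $\epsilon$. Then
every iterate vanishes on $\supp(x)$. This remains true if pursuit steps are
inserted anywhere.
\end{Thm}

\emph{Proof.}
Let $n=(2t+1)k$, $D=\{1,\dots,2tk\}$, $S=\overline D$ and $x=\one_S$. Let $\Pi_D$
and $\Pi_S$ be the orthogonal projectors onto the vectors with zero sum that are
supported on $D$ and on $S$, respectively. Set
\[
G=\frac1{tk}\one\one^T+\beta\,\Pi_D+\frac1{t+1}\Pi_S,\qquad
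\beta=\frac{2t}{t+1}\in(1,2).
\]
This matrix is positive semidefinite of rank $n-1$, so $G=A^TA$ for some
$A\in\R^{(n-1)\times n}$. We have $\sigma_1^2=(2t+1)/t$ and $\sigma_m^2\le\beta$.
Since $t^2\ge t+1$, we also have
\begin{equation}\label{elem}
\delta_*\ge\frac t{t+1}\ge\frac{2t-1}{2t+1}.
\end{equation}

\emph{Step 1: the restricted isometry constant.}
Let $\Omega$ contain $(1-w)k$ indices of $S$ and $(d+w)k$ indices of $D$, where
$0\le w\le1$. Every set of $tk$ indices has this form. Consider the principal
submatrix of $G-I$ on $\Omega$. On the zero-sum vectors supported on $\Omega\cap D$
it acts as $(t-1)/(t+1)$, and on those supported on $\Omega\cap S$ it acts as
$-t/(t+1)$. By (\ref{elem}), both numbers are at most $\delta_*$ in magnitude. On
the span of the normalized indicators of $\Omega\cap S$ and $\Omega\cap D$, it is
represented by
\[
\frac1t\begin{pmatrix}
-d-\frac w{t+1}&\sqrt{(1-w)(d+w)}\\[1mm]
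\sqrt{(1-w)(d+w)}&d+\frac w{t+1}
\end{pmatrix},
\]
of which only the lower right entry is present when $w=1$. The squared norm of
this matrix is
\[
\frac1{t^2}\left[dt-w\left(d-1-\frac{2d}{t+1}\right)
-w^2\left(1-\frac1{(t+1)^2}\right)\right].
\]
Because $d-1-2d/(t+1)=t(t-3)/(t+1)\ge0$, this is at most $d/t$, with equality at
$w=0$. Hence $\delta_{tk}=\delta_*$.

\emph{Step 2: an invariant set.}
The set
\[
Z=\{z:\ \supp(z)\subseteq D,\ \|z\|_0\le tk,\ 0\le z_i\le1/t\text{ for all }i\}
\]
contains $x^0$. We show that each admissible step maps $Z$ into itself. Fix
$\epsilon>0$ and $\lambda\in[0,\lambda_*]$, and let
\[
\mu_1=\frac{\lambda\sigma_1^2}{\sigma_1^2+\epsilon},\qquad
\mu_2=\frac{\lambda\beta}{\beta+\epsilon}
\]
be the eigenvalues of $\lambda M$ on $\one$ and on the range of $\Pi_D$. From
$1<\beta<\sigma_1^2$, (\ref{lam}) and (\ref{elem}) we get
\begin{equation}\label{mu}
\mu_2\le\mu_1\le\sigma_1^2\min\{1,\mu_2\},\qquad
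\mu_2\le\frac{2\beta}{1+\delta_*}\le\frac{2t+1}{t+1}<2 .
\end{equation}
Let $z\in Z$, $\zeta=\one^Tz/k\in[0,1]$ and $u=z+\lambda M(x-z)$. Since
$\Pi_S(x-z)=0$ and $\Pi_Dx=0$,
\[
u_i=\frac{\mu_1(1-\zeta)}{2t+1}\quad(i\in S),\qquad
u_i=(1-\mu_2)z_i+h\quad(i\in D),
\]
where
\[
h=(1-\zeta)\frac{\mu_1}{2t+1}+\zeta\,\frac{\mu_2}{2t}.
\]
By (\ref{mu}), $\mu_2/(2t+1)\le h\le\min\{1,\mu_2\}/t$. Let $i\in D$. If
$\mu_2\le1$, then $0\le u_i\le(1-\mu_2)/t+\mu_2/t=1/t$. If $\mu_2>1$, then
$u_i\le h\le1/t$ and
\[
u_i\ge\frac{1-\mu_2}t+\frac{\mu_2}{2t+1}=\frac{2t+1-(t+1)\mu_2}{t(2t+1)}\ge0 .
\]
At least $tk$ indices $i\in D$ have $z_i=0$, and for them $u_i=h\ge u_j\ge0$ for
all $j\in S$. The indices in $D$ are smaller than those in $S$, so $\HT_s$ retains
no index of $S$ when $s\le tk$. Thus $\HT_s(u)\in Z$.

\emph{Step 3: pursuit steps.}
Let $T\subseteq D$ with $0<|T|=fk\le tk$. The principal submatrix of $G$ on $T$ is
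invertible, and each of its rows sums to $\beta+f(2-\beta)/(2t)>1$. Also,
$(Gx)_i=1/t$ for $i\in T$. The least-squares solution on $T$ is therefore constant
on $T$, with a value in $(0,1/t)$, and it belongs to $Z$.
\hfill$\Box$

\section{Conclusions}

With a variable sparsity level and stepsize, Newton-step-based hard thresholding
recovers all $k$-sparse signals under $\delta_{tk}<\sqrt{(t-1)/t}$, linearly and
stably. At order $3k$ this replaces the constants $0.577$ of \cite{MZ20} and
$0.618$ of \cite{ZL23} by $\sqrt{2/3}\approx0.816$. For $t\ge3$, Theorems
\ref{main} and \ref{tight} determine the exact threshold over all schedules with
$s_p\le tk$ and $0\le\lambda_p\le\lambda_*$. We have not proved tightness for $t=2$
or for parameters outside these ranges. It also remains open whether the search
over schedules can be replaced by a cheap explicit rule with the same guarantee.

\end{document}
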